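\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Adaptation Is Volume Expansion:\\
The Value of Fully Actuated Adversarial Adaptive Control\\
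for Every Singular-Value Profile, up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the smallest worst-case peak with which a deterministic causal controller can regulate $x_{t+1}=Ax_t+u_t+w_t$ from rest, knowing only bounds $s_1\ge s_2\ge\cdots$ on the singular values of $A$. The state lies in a Hilbert space of dimension $n\le\infty$. The disturbance is adversarial with $\abs{w_t}\le1$, and the state is measured with an adversarial error of known size $\eta\le1$. The value of this game lies between $\Gamma/2$ and $6000\,\Gamma$, where
\[
\Gamma=1+s_1\big(1+s_1+s_1s_2+\dots+s_1\cdots s_{n-1}+\eta\,s_1\cdots s_n\big).
\]
The cost of learning is thus set by how much the plant can expand volumes. Plants of rank at most $k<n$ and norm at most $\Delta\ge2$ cost $\Theta(\Delta^{k+1})$, uniformly in the dimension. For $n=\infty$ the value is finite exactly when $\lim s_k<1$, and a Schatten $p$-ball of radius $R$ costs $\Theta_p(e^{R^p/(ep)})$; for $p=2$ and exact measurements we find its value exactly. The upper bound is achieved by a passive least-squares law that stores only record-breaking data. Unless $n<\infty$ and $s_n>1$, it is the same law for every profile and uses no information about $A$. As a special case we prove the $\Delta^n$ growth law conjectured by \citet{ho2026}.
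\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive controller must act before it knows the plant, and the state grows while it learns. The unavoidable part of this transient decides whether a safety constraint can be met at all. \citet{ho2026} computed it for a scalar plant with an unknown pole in $[-\Delta,\Delta]$ and a unit adversarial disturbance: the minimax peak is $1+\Delta$, and it is caused by one identification spike. Ho conjectured that in dimension $n$ the adversary obtains one spike per direction, for a peak of order $\Delta^n$.

Taken alone, such a law would rule out adaptive control of large systems. But a large plant often amplifies only a few directions, and amplifies them by very different amounts. The controller does not know which directions these are, and the disturbance acts in all of them. This paper asks which directions must be paid for, and how much each one costs. We consider
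\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+u_t+w_t,\qquad y_t=x_t+v_t,\qquad y_0=0,
\end{equation}
in dimension $n\le\infty$, with $\abs{w_t}\le1$ and $\abs{v_t}\le\eta\le1$. The controller sees $y$ and knows a set $\cA$ that contains $A$. The value of the game is
\begin{equation}\label{eq:game}
\gamma^\star_\eta(\cA)=\inf_K\ \sup_{A\in\cA}\ \sup_{w,v}\ \sup_t\ \abs{x_t},
\end{equation}
the infimum being over deterministic causal controllers.

\paragraph{Main result.} Let $\cA(s)$ consist of the operators whose singular values are at most $s_1\ge s_2\ge\cdots$. Theorem~\ref{thm:main} states that
\[
\boxed{\ \gamma^\star_\eta(\cA(s))\ \asymp\ 1+s_1\Big(\sum_{0\le k<n}s_1\cdots s_k+\eta\,s_1\cdots s_n\Big),\ }
\]
with constants independent of $s$, $n$ and $\eta$. (For $n=\infty$ the last term is absent.) No gap between large and small singular values is assumed.

The product $s_1\cdots s_k$ is the largest factor by which a plant in the class expands $k$-dimensional volume. Each singular value well above one multiplies the peak by its own size. Singular values close to one contribute additively, and all those below $1/2$ together change the formula by at most a factor of two. The leading $s_1$ pays for a last spike, which needs no new direction.

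\paragraph{The controller needs no prior.} One fixed law keeps the peak below $3000\,(1+\sigma_1\sum_{k\ge0}\sigma_1\cdots\sigma_k)$ for every plant, where the $\sigma_k$ are the singular values of the \emph{true} $A$ (Theorem~\ref{thm:free}). Announcing these numbers in advance therefore improves the worst-case guarantee by at most a constant factor. The only possible exception is a finite-dimensional plant that expands every direction and is observed with $\eta<1$.

\paragraph{Why the known arguments do not suffice.} Scalar set-membership analysis follows the width of the set of consistent models. In high dimension that set remains wide in most directions forever. Moreover, a controller that cancels the dynamics using past data also replays past disturbances, amplified and pointing in arbitrary directions. We show that summable weights confine all the replayed disturbances to one ellipsoid, which distorts volumes of every dimension by a bounded factor. A determinant inequality then charges the growth of the state to the singular values.

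\paragraph{Scope.} We assume full actuation with a known input matrix, Euclidean norms, and known bounds on both noises. The general result holds up to a constant, which we have not optimized. We obtain an exact value only for the infinite-dimensional Hilbert--Schmidt ball with $\eta=0$ (Theorem~\ref{thm:hs}).

\subsection{Related work}

\paragraph{Minimax adaptive control.} The game \eqref{eq:game} extends that of \citet{ho2026}, whose optimal law is an instance of consistent model chasing \citep{ho2021}. Our formula reduces to Ho's value when $n=1$ and $\eta=0$. That paper leaves higher dimensions and imperfect observation open. Minimax problems with quadratic accumulated cost are studied by \citet{rantzer2021,rantzer2026}.

\paragraph{Stabilization without a model.} The closest controller is that of \citet{ho2019}. It stabilizes every finite-dimensional plant \eqref{eq:sys} by writing the current state as a combination of earlier ones and cancelling the same combination of responses. We use this cancellation idea. Their law needs no noise bound, but its worst-case estimate has the form $\kappa^N$ with $N$ exponential in $n$. \citet{chen2021} give exponential upper and lower bounds for black-box control. Their deterministic lower bound builds the matrix along the trajectory, in the manner of the resisting oracles of \citet{nemirovski1983}, and so does ours.

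\paragraph{Dependence on the dimension.} For noiseless plants with $k$ unstable eigenvalues and a random initial state, \citet{hu2022} obtain a transient $2^{O(k\log n)}$ under spectral assumptions. \citet{zhang2024} treat stochastic noise. Both allow underactuation, which we do not. \citet{boveiri2026} use mirror descent to obtain regret bounds with logarithmic dependence on the dimension for sparse and low-rank parameters. We know of no earlier bounds on the adversarial peak that match, up to a universal constant, for arbitrary singular values.

\paragraph{Least squares and determinants.} Weighted least squares with selective updating goes back to \citet{fogel1982}, and the telescoping of Gram determinants to \citet{lai1982}. Selecting data by the size of $\ip{y}{V^{-1}y}$ is a device of selective sampling \citep{cesa2009}. Bounds on products of residuals by products of singular values or widths appear in the analysis of GMRES \citep{moret1997} and of greedy reduced bases \citep{devore2013}. Our additions are the record rule with its weights, and the argument that keeps the total loss bounded in closed loop under persistent noise.

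\subsection{Notation}

$\Hs$ is a real separable Hilbert space of dimension $1\le n\le\infty$, with norm $\abs\cdot$. Operators are bounded, $\norm\cdot$ is the operator norm, and $pq^*$ is the map $z\mapsto\ip qz p$. The singular values are $\sigma_k(A)=\inf\{\norm{A-F}:\operatorname{rank}F<k\}$.

A \emph{profile} is a nonincreasing sequence $s$ of $n$ nonnegative numbers. Put $\Pi_0(s)=1$, $\Pi_k(s)=s_1\cdots s_k$, $\Pi_k(s)=0$ for $k>n$, and $S(s)=\sum_{k\ge0}\Pi_k(s)$. We write $\vol$ for the square root of the Gram determinant and use the standard inequalities
\begin{equation}\label{eq:vol}
\vol(z_1,\dots,z_k)\le\prod_i\abs{z_i},\qquad
\vol(Gz_1,\dots,Gz_k)\le\Pi_k(\sigma(G))\vol(z_1,\dots,z_k).
\end{equation}

\section{Problem formulation}\label{sec:problem}

A controller is a sequence of maps $u_t=K_t(y_0,\dots,y_t)$. The operator $A$ is constant in time, and $\eta\in[0,1]$ is known. For a profile $s$ define
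\[
\cO(s)=\{A:\sigma_k(A)=s_k\ \text{for all }k\}\ \subseteq\ \cA(s)=\{A:\sigma_k(A)\le s_k\ \text{for all }k\}
\]
and
\begin{equation}\label{eq:Gamma}
\Gamma_\eta(s)=1+s_1\Big(\sum_{0\le k<n}\Pi_k(s)+\eta\,\Pi_n(s)\Big),
\end{equation}
omitting the last term if $n=\infty$. This quantity is nondecreasing in each $s_k$, and $\Gamma_1(s)=1+s_1S(s)\ge S(s)$.

\begin{remark}[Starting at rest]
The condition $y_0=0$ says that the plant is at rest as far as the sensor can tell. The initial state $x_0=-v_0$ is unknown and has norm at most $\eta$. For $\eta=0$ this is the start $x_0=0$ of \citet{ho2026}.
\end{remark}

\begin{remark}[The classes need not be convex]
The profile $(\Delta,\dots,\Delta,0,0,\dots)$ describes a norm bound together with a rank constraint. Corollary~\ref{cor:examples} shows that passing to the convex hull of such a class can increase the value exponentially.
\end{remark}

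\section{Main result: the value and a prior-free controller}\label{sec:main}

\begin{theorem}[The value for every profile]\label{thm:main}
For every $n\le\infty$, every profile $s$ and every $\eta\in[0,1]$,
\[
\tfrac12\,\Gamma_\eta(s)\ \le\ \gamma^\star_\eta(\cO(s))\ \le\ \gamma^\star_\eta(\cA(s))\ \le\ 6000\,\Gamma_\eta(s).
\]
The upper bound is achieved by the controller $K_\nu$ of Definition~\ref{def:controller}, with $\nu=\eta+2/s_n$ if $n<\infty$ and $s_n>1$, and with $\nu=5$ otherwise.
\end{theorem}

\begin{theorem}[One controller for all plants]\label{thm:free}
For every operator $A$ and all noises with $\abs{w_t},\abs{v_t}\le1$, the controller $K_5$ gives
\[
\sup_t\abs{x_t}\ \le\ 3000\,\Gamma_1(\sigma(A)).
\]
\end{theorem}

Call a nonempty set of operators \emph{invariant} if it is a union of classes $\cO(s)$. In finite dimension these are the sets preserved by $A\mapsto UAV$ for all orthogonal $U,V$.

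\begin{corollary}[Invariant uncertainty sets]\label{cor:inv}
Let $\cA$ be invariant. Suppose that $n=\infty$, or that $\eta=1$, or that $\sigma_n(A)\le1$ for all $A\in\cA$. Then
\[
\tfrac12\sup_{A\in\cA}\Gamma_\eta(\sigma(A))\ \le\ \gamma_\eta^\star(\cA)\ \le\ 6000\sup_{A\in\cA}\Gamma_\eta(\sigma(A)).
\]
\end{corollary}

\begin{proof}
The lower bound is that of Theorem~\ref{thm:main}. In the first two cases $\Gamma_1=\Gamma_\eta$. In the third, $\Pi_n\le\Pi_{n-1}$ gives $\Gamma_1\le2\Gamma_\eta$. Apply Theorem~\ref{thm:free}.
\end{proof}

\subsection{The controller}

\begin{definition}[Record least squares]\label{def:controller}
Fix $\nu>0$. The controller $K_\nu$ holds a list of \emph{records} $(p_i,q_i,\tau_i)$, $1\le i\le j$, and a \emph{level} $\ell_j$. Initially $j=0$ and $\ell_0=64$. Put
\[
V_j=\nu^2I+\sum_{i\le j}\tau_i\,p_ip_i^*,\qquad
\hat A_j=\Big(\sum_{i\le j}\tau_i\,q_ip_i^*\Big)V_j^{-1}.
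\]
At time $t$ the controller plays $u_t=-\hat A_jy_t$ and computes $r=\ip{y_t}{V_j^{-1}y_t}^{1/2}$. If $r+1\le\ell_j$, the transition is discarded. Otherwise, once $y_{t+1}$ is observed, it becomes record $j+1$:
\begin{equation}\label{eq:rule}
p_{j+1}=y_t,\quad q_{j+1}=y_{t+1}-u_t,\quad \tau_{j+1}=\ell_j^{-3/2},\quad r_{j+1}=r,\quad \ell_{j+1}=r+2.
\end{equation}
\end{definition}

This is certainty-equivalent deadbeat control at a ridge estimate, with no probing. The number $r$ measures how poorly the records explain the current state. Each record raises the level by at least one, so
\begin{equation}\label{eq:tau}
\sum_j\tau_j\ \le\ \sum_{i\ge64}i^{-3/2}\ \le\ \frac2{\sqrt{63}}\ <\ 0.26 .
\end{equation}

\begin{remark}[The midpoint law pays for its prior]
The scalar law of \citet{ho2026} is exactly minimax, but its peak is not bounded in terms of the true plant. Take the pole $a=0$, the prior $[-\Delta,\Delta]$ with $\Delta\ge2$, and $w=(2/\Delta,1,-1)$. Then $x_2=1$, the consistent interval is $[0,\Delta]$, and midpoint control gives $\abs{x_3}=1+\Delta/2$.
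\end{remark}

\section{Lower bound: no causal controller beats \texorpdfstring{$\Gamma/2$}{Gamma/2}}\label{sec:lb}

\begin{proposition}[Lower bound]\label{prop:lb}
For every profile $s$ and every $\eta\in[0,1]$, we have $\gamma^\star_\eta(\cO(s))\ge\frac12\Gamma_\eta(s)$.
\end{proposition}

\begin{proof}
Fix a controller, and let $f_1$ be a unit vector of which $u_0=K_0(0)$ is a nonnegative multiple. We always take $w_0=f_1$ and $v_t=0$ for $t\ge1$. If $s_1=0$, then $\abs{x_1}\ge1=\Gamma_\eta(s)$, so assume $s_1>0$.

If $n=1$, take $A^\pm=\pm s_1$, $x_0^\pm=\pm\eta f_1$ and $w_1^\pm=\pm f_1$. Both plants produce the same $x_1$, with $\abs{x_1}\ge1+\eta s_1$. Their states at time $2$ are at least $2\Gamma_\eta(s)$ apart, which proves the claim.

Now let $n\ge2$ and fix an integer $1\le m<n$. Set
\[
a=\sqrt{(s_1^2+s_{m+1}^2)/2},\qquad (a_1,\dots,a_m)=(s_m,s_{m-1},\dots,s_2,a).
\]

\emph{Step 1 (a chain of new directions).} We first construct a sequence of states and feed it to the controller. Put $x_1=u_0+(1+\eta s_{m+1})f_1$. Suppose that $t\le m$, that $f_1,\dots,f_t$ are orthonormal, and that $x_t$ lies in their span. The input $u_t$ is then determined. Since $t<n$, there is a unit vector $f_{t+1}\perp f_1,\dots,f_t$ with $u_t\in\spn(f_1,\dots,f_{t+1})$ and $\ip{u_t}{f_{t+1}}\ge0$. Put
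\[
x_{t+1}=\sum_{i\le t}a_i\ip{x_t}{f_i}f_{i+1}+u_t+f_{t+1}.
\]
The heights $h_t=\ip{x_t}{f_t}$ satisfy
\begin{equation}\label{eq:heights}
h_1\ge1+\eta s_{m+1},\qquad h_{t+1}\ge1+a_th_t\quad(1\le t\le m).
\end{equation}

\emph{Step 2 (two plants that produce the chain).} Let $\beta=(s_1^2-s_{m+1}^2)/(s_1^2+s_{m+1}^2)$ and $e=\beta f_{m+1}+\sqrt{1-\beta^2}f_1$. Define
\[
A^\pm f_t=a_tf_{t+1}\quad(t\le m),\qquad A^\pm f_{m+1}=\pm ae,
\]
and let $A^\pm$ be diagonal with entries $s_{m+2},s_{m+3},\dots$ on the orthogonal complement of $f_1,\dots,f_{m+1}$.

The vectors $f_1,\dots,f_{m-1}$ contribute the singular values $s_m,\dots,s_2$, with range in $\spn(f_2,\dots,f_m)$. The plane $\spn(f_m,f_{m+1})$ is mapped into $\spn(f_1,f_{m+1})$, which is orthogonal to that range. The Gram matrix of this block has eigenvalues $a^2(1+\beta)=s_1^2$ and $a^2(1-\beta)=s_{m+1}^2$. Hence $A^\pm\in\cO(s)$.

The smaller singular value of the block is $s_{m+1}$. There are therefore vectors $x_0^\pm$ of norm at most $\eta$ with $A^\pm x_0^\pm=\eta s_{m+1}f_1$. With $v_0=-x_0^\pm$ and $w_t=f_{t+1}$ for $0\le t\le m$, both plants generate the measurements $0,x_1,\dots,x_{m+1}$.

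\emph{Step 3 (the last spike).} The controller plays the same $u_{m+1}$ against both plants. With $w_{m+1}^\pm=\pm e$, the two next states differ by $2(1+ah_{m+1})e$, so one of them has norm at least $1+ah_{m+1}\ge1+a+a^2h_m$. Iterating \eqref{eq:heights} gives $s_1h_m\ge\Pi_1+\dots+\Pi_m+\eta\Pi_{m+1}$. Since $a^2\ge s_1^2/2$, the peak is at least
\[
1+\frac{s_1}2\big(1+\Pi_1+\dots+\Pi_m+\eta\Pi_{m+1}\big).
\]
Take $m=n-1$ if $n<\infty$, and let $m\to\infty$ otherwise.
\end{proof}

\section{Upper bound: each singular value is spent once}\label{sec:ub}

The measurements obey
\begin{equation}\label{eq:y}
y_{t+1}=Ay_t+u_t+d_t,\qquad d_t=w_t+v_{t+1}-Av_t .
\end{equation}
Call a boundedly invertible operator $G$ a \emph{$\nu$-envelope} if $\norm{G^{-1}A}\le1$ and $\abs{G^{-1}d_t}\le\nu$ for all $t$. The controller does not know $G$. Both upper bounds follow from one estimate.

\begin{proposition}[Envelope bound]\label{prop:env}
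If $G$ is a $\nu$-envelope, then under $K_\nu$
\[
\abs{G^{-1}y_t}\le300\,\nu\,S(\sigma(G))\qquad\text{for all }t.
\]
\end{proposition}

Dividing $y$, $u$ and $d$ by $\nu$ turns $K_\nu$ into $K_1$. We therefore take $\nu=1$ until the proposition is proved.

\subsection{One ellipsoid contains the whole trajectory}

Suppose that $j$ records are held at time $t$. With $z=V_j^{-1}y_t$ and $c_i=\tau_i\ip{p_i}{z}$, Definition~\ref{def:controller} gives
\begin{equation}\label{eq:decomp}
y_t=z+\sum_{i\le j}c_ip_i,\qquad r^2=\abs z^2+\sum_{i\le j}\frac{c_i^2}{\tau_i},
\end{equation}
and $u_t=-\sum_{i\le j}c_iq_i$. Let $\omega_i=G^{-1}(q_i-Ap_i)$, so that $\abs{\omega_i}\le1$. Define
\[
Q=I+\sum_i\tau_i\,\omega_i\omega_i^*,
\]
where the sum runs over all records ever made. By \eqref{eq:tau} it converges, and $\operatorname{tr}(Q-I)<0.26$.

\begin{lemma}[Confinement]\label{lem:conf}
If $j$ records are held when $u_t$ is chosen, then $\abs{Q^{-1/2}G^{-1}y_t}\le\ell_j$. Consequently, with $g=\sigma(G)$, every finite set $T$ of records satisfies
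\begin{equation}\label{eq:hyp}
\vol\big(p_j/\ell_{j-1}:j\in T\big)\ \le\ e^{0.13}\,\Pi_{\abs T}(g).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds for $y_0=0$. By \eqref{eq:y} and \eqref{eq:decomp},
\[
G^{-1}y_{t+1}=G^{-1}Az-\sum_{i\le j}c_i\omega_i+G^{-1}d_t .
\]
For any $\xi\in\Hs$, the Cauchy--Schwarz inequality gives
\[
\abs{\ip{\xi}{G^{-1}y_{t+1}}}\le\abs\xi\abs z+\sum_{i\le j}\abs{c_i}\abs{\ip\xi{\omega_i}}+\abs\xi\le(r+1)\ip{\xi}{Q\xi}^{1/2}.
\]
Thus $\abs{Q^{-1/2}G^{-1}y_{t+1}}\le r+1$. Whether or not the transition is recorded, the level at time $t+1$ is at least $r+1$.

In particular $p_j/\ell_{j-1}$ is the image under $GQ^{1/2}$ of a vector of norm at most one. On a finite-dimensional subspace with orthogonal projection $P$, the operator $Q^{1/2}$ multiplies volume by
\[
\det\big(PQP|_{\operatorname{ran}P}\big)^{1/2}\le\exp\big(\tfrac12\operatorname{tr}(Q-I)\big)\le e^{0.13}.
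\]
Together with \eqref{eq:vol}, this proves \eqref{eq:hyp}.
\end{proof}

The factor $e^{0.13}$ does not depend on the size of $T$. The reason is that a disturbance is fixed once it is recorded: it can be replayed later, but the adversary cannot redirect it.

\subsection{The record lemma}

We now turn \eqref{eq:hyp} into a bound on the level. For a profile $g$ with positive entries and $b\in\mathbb R$, put
\[
M(b)=\sup_{k\ge0}\Pi_k(g)e^{-bk}=\exp\sum_i(\log g_i-b)_+,\qquad M=M(0)\ge1 .
\]
The ratio $S(g)/M$ measures how many singular values lie close to one. We need this in the following form.

\begin{lemma}[Width of a profile]\label{lem:width}
Let $S(g)<\infty$ and $\eps=M/(4S(g))\le\frac14$. Then $M(\eps)M(-\eps)\le\frac43M^2$.
\end{lemma}

\begin{proof}
Let $N$ be the number of indices with $\abs{\log g_i}<\eps$. The identity
\[
(x-\eps)_++(x+\eps)_+-2x_+=(\eps-\abs x)_+
\]
gives $M(\eps)M(-\eps)\le e^{\eps N}M^2$. We have $M=\Pi_{k^*}(g)$ for $k^*=\#\{i:g_i>1\}$. Suppose that $N_+$ of the $N$ indices have $g_i>1$ and $N_-$ have $g_i\le1$. Then $\Pi_{k^*+m}(g)\ge Me^{-\eps\abs m}$ for $-N_+\le m\le N_-$. Hence
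\[
\frac1{4\eps}=\frac{S(g)}M\ge\sum_{m=0}^{N}e^{-\eps m}\ge\frac{1-e^{-\eps N}}{\eps}.
\]
So $N$ is finite and $e^{\eps N}\le\frac43$.
\end{proof}

\begin{lemma}[Record lemma]\label{lem:record}
Let $p_j,\tau_j,r_j,\ell_j$ be produced from any sequence $(y_t)$ by the rule of Definition~\ref{def:controller} with $\nu=1$. Suppose that \eqref{eq:hyp} holds for a profile $g$ with positive entries. Then $\ell_j\le256\,S(g)$ for all $j$.
\end{lemma}

\begin{proof}
We may assume $S(g)<\infty$. Take $\eps$ from Lemma~\ref{lem:width} and write
\[
\delta_j=\log\frac{\ell_j}{\ell_{j-1}},\quad
\alpha_j=\log\frac{r_j}{\ell_{j-1}},\quad
\kappa_j=\ell_{j-1}^{-1/2}\le\frac18,\quad
\psi_j(b)=\tfrac12\log(e^{2b}+\kappa_j).
\]

\emph{Step 1 (a determinant inequality for every set of records).} Let $E$ be a finite set of records. For $j\in E$ we have $V_{j-1}\succeq I+\sum_{i\in E,\,i<j}\tau_ip_ip_i^*$. The matrix determinant lemma, applied on the span of these records, and the Cauchy--Binet formula give
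\begin{align*}
\prod_{j\in E}(1+\tau_jr_j^2)
&\le\det\Big(I+\sum_{j\in E}\tau_jp_jp_j^*\Big)
=\sum_{T\subseteq E}\vol(p_j:j\in T)^2\prod_{j\in T}\tau_j\\
&\le e^{0.26}M(b)^2\prod_{j\in E}\big(1+\tau_j\ell_{j-1}^2e^{2b}\big).
\end{align*}
The last line uses \eqref{eq:hyp} and $\Pi_k(g)\le M(b)e^{bk}$. Since $\tau_j\ell_{j-1}^2=1/\kappa_j$, taking logarithms yields
\begin{equation}\label{eq:det}
\sum_{j\in E}\big(\psi_j(\alpha_j)-\psi_j(b)\big)\le\log M(b)+0.13 .
\end{equation}

\emph{Step 2 (fast and slow records).} Let $\ell_*=16/\eps=64S(g)/M\ge\ell_0$. Fix a record $J$. We may assume $\ell_J>\ell_*$, since $\ell_*\le64S(g)$. Let $E=\{j\le J:\ell_j>\ell_*\}$, so that
\begin{equation}\label{eq:sumdelta}
\log(\ell_J/\ell_*)\le\sum_{j\in E}\delta_j .
\end{equation}
Call $j\in E$ \emph{fast} if $\delta_j>\eps/4$ and \emph{slow} otherwise. Let $F$ be the set of fast records. Average \eqref{eq:det} for $(E,-\eps)$ and for $(F,\eps)$. By Lemma~\ref{lem:width} and $\frac12\log\frac43<0.15$,
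\begin{equation}\label{eq:avg}
\sum_{j\in E}\Phi_j\le\log M+0.28,\qquad
\Phi_j=\begin{cases}
\frac12\big(\psi_j(\alpha_j)-\psi_j(-\eps)\big),&j\text{ slow},\\[3pt]
\psi_j(\alpha_j)-\frac12\big(\psi_j(\eps)+\psi_j(-\eps)\big),&j\text{ fast}.
\end{cases}
\end{equation}
It remains to compare $\Phi_j$ with $\delta_j$.

\emph{Step 3 (slow records lose nothing).} Let $j$ be slow, so that $\delta_j\le1/16$. From $\ell_j\ge\ell_{j-1}+1$ we get $r_j=\ell_j-2\ge2\ell_{j-1}-\ell_j$. Hence
\[
e^{\alpha_j}\ge2-e^{\delta_j}\ge e^{-3\delta_j/2}.
\]
The second inequality holds because $2-e^\delta-e^{-3\delta/2}$ is concave and is nonnegative at $0$ and at $1/16$. Thus $\alpha_j+\eps\ge\frac52\delta_j$. For $b\ge-\eps$ we have $\psi_j'(b)=(1+\kappa_je^{-2b})^{-1}\ge\frac45$. Therefore
\[
\Phi_j\ge\tfrac12\cdot\tfrac45\cdot\tfrac52\,\delta_j=\delta_j .
\]

\emph{Step 4 (fast records lose a summable amount).} Let $j$ be fast. Write $\psi_j(b)=b+\frac12\log(1+\kappa_je^{-2b})$. Using $\alpha_j\le\delta_j$ and the concavity of the logarithm,
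\[
\Phi_j\ge\alpha_j+\tfrac12\log(1+\kappa_je^{-2\delta_j})-\tfrac12\log(1+\kappa_j\cosh2\eps)
\ge\alpha_j-\tfrac{\kappa_j}2\big(\cosh2\eps-e^{-2\delta_j}\big).
\]
Since $\delta_j-\alpha_j=\log(1+2/r_j)$, it follows that
\[
\delta_j-\Phi_j\le\frac2{r_j}+\frac{\kappa_j}2\big(1-e^{-2\delta_j}\big)+\kappa_j\sinh^2\eps .
\]
We sum the three terms over $F$. From one fast record to the next, $r_j$ grows by a factor at least $e^{\eps/4}$, and $\kappa_j$ shrinks by a factor at least $e^{\eps/8}$. Also $(1-e^{-x})^{-1}\le1+1/x$ and $1-e^{-2\delta}\le4(1-e^{-\delta/2})$. As $\eps\le\frac14$,
\begin{align*}
\sum_F\frac2{r_j}&\le\frac{2(1+4/\eps)}{\ell_*-2}=\frac{8+2\eps}{16-2\eps}<0.55,\\
\sum_F\frac{\kappa_j}2\big(1-e^{-2\delta_j}\big)&\le2\sum_j\big(\ell_{j-1}^{-1/2}-\ell_j^{-1/2}\big)\le0.25,\\
\sum_F\kappa_j\sinh^2\eps&\le\Big(\frac18+\frac1\eps\Big)\sinh^2\eps<0.27 .
\end{align*}
Combining Steps 3 and 4 with \eqref{eq:sumdelta} and \eqref{eq:avg} gives $\log(\ell_J/\ell_*)\le\log M+1.35<\log(4M)$. Hence $\ell_J\le4M\ell_*=256\,S(g)$.
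\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
By Lemmas~\ref{lem:conf} and~\ref{lem:record},
\[
\abs{G^{-1}y_t}\le\norm Q^{1/2}\sup_j\ell_j\le\sqrt{1.26}\cdot256\,S(\sigma(G))\le300\,S(\sigma(G)).\qedhere
\]
\end{proof}

\subsection{Choosing the envelope}

For $\mu>0$, let $G_\mu=\max\{(AA^*)^{1/2},\mu\}$, defined by the functional calculus. Then $AA^*\preceq G_\mu^2$, $\norm{G_\mu^{-1}}\le1/\mu$, and $\sigma_k(G_\mu)=\max\{\sigma_k(A),\mu\}$. By \eqref{eq:y}, $G_\mu$ is a $\nu$-envelope whenever $\nu\ge\eta+2/\mu$. For such $\nu$, Proposition~\ref{prop:env} gives
\begin{equation}\label{eq:final}
\abs{x_t}\le1+300\,\nu\,\norm{G_\mu}\,S(\sigma(G_\mu)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $s=\sigma(A)$, $\mu=\frac12$ and $\nu=5$. If exactly $m<\infty$ of the $s_k$ are at least $\frac12$, then
\[
S(\sigma(G_\mu))\le\sum_{k\le m}\Pi_k(s)+\Pi_m(s)\sum_{i\ge1}2^{-i}\le2S(s).
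\]
If infinitely many are, the two profiles coincide. Furthermore
\[
\max\{s_1,\tfrac12\}\,S(s)\le\max\{\Gamma_1(s)-1,\tfrac12\Gamma_1(s)\}\le\Gamma_1(s)-\tfrac12 .
\]
Now \eqref{eq:final} gives $\abs{x_t}\le3000\,\Gamma_1(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lb}. If $n=\infty$ or $s_n\le1$, then $\Gamma_1(s)\le2\Gamma_\eta(s)$, and the upper bound follows from Theorem~\ref{thm:free}.

Otherwise take $\mu=s_n>1$ and $\nu=\eta+2/s_n\le3$. Every $A\in\cA(s)$ has $\sigma_k(G_\mu)\le s_k$ for all $k$, and
\[
\nu S(s)\le3\sum_{k<n}\Pi_k+2\Pi_{n-1}+\eta\Pi_n\le5\Big(\sum_{k<n}\Pi_k+\eta\Pi_n\Big).
\]
By \eqref{eq:final}, $\abs{x_t}\le1500\,\Gamma_\eta(s)$.
\end{proof}

\section{Rank, decay and dimension}\label{sec:cons}

\subsection{Classes whose cost does not grow with the dimension}

\begin{corollary}\label{cor:examples}
Let $\eta\in[0,1]$. The constants implied in (i) and (ii) are universal.
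\begin{enumerate}[label=(\roman*),nosep]
\item For $1\le k<n\le\infty$, the class $\{\norm A\le\Delta,\ \operatorname{rank}A\le k\}$ has value $\asymp1+\Delta+\dots+\Delta^{k+1}$.
\item For $n=\infty$, $k\ge1$ and $0\le\rho<1\le\Delta$, the class $\{\norm A\le\Delta,\ \sigma_{k+1}(A)\le\rho\}$ has value $\asymp1+\Delta+\dots+\Delta^k+\Delta^{k+1}/(1-\rho)$.
\item For $n=\infty$, the value of $\cA(s)$ is finite if and only if $\lim_ks_k<1$.
\item For $n=\infty$ and $0<p<\infty$, the Schatten ball $\{\sum_k\sigma_k(A)^p\le R^p\}$ has value $\asymp e^{R^p/(ep)}$, with constants depending only on $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i)--(iii) follow by evaluating \eqref{eq:Gamma}. For (iv), Corollary~\ref{cor:inv} reduces the claim to estimating $\sup\Gamma_\eta$ over the ball. Put $c=1/(ep)$. The profile with $\lfloor R^p/e\rfloor$ entries equal to $e^{1/p}$, and all others zero, has $\Gamma_\eta\ge e^{-1/p}e^{cR^p}$.

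Conversely, the function $\phi(x)=cx^p-\log x$ is nonnegative, and it is at least $c$ for $x\le1$. For a profile in the ball,
\[
\Pi_k\le e^{cR^p}\exp\Big(-\sum_{i\le k}\phi(s_i)-c\sum_{i>k}s_i^p\Big)\le e^{cR^p}e^{-c\abs{k-k^*}},\qquad k^*=\#\{i:s_i>1\}.
\]
If $s_1>1$ and $k\ge1$, the second inequality does not use the term $\phi(s_1)$. We may then keep the factor $e^{-\phi(s_1)}$, and $s_1e^{-\phi(s_1)}$ is bounded in terms of $p$. The term $k=0$ contributes $s_1\le R$. Summing over $k$ gives $\Gamma_\eta\le C_pe^{cR^p}$.
\end{proof}

For example, in infinite dimension and for large $\Delta$, rank-one plants of norm at most $\Delta$ cost $\Theta(\Delta^2)$. Their closed convex hull, the trace-norm ball, costs $\Theta(e^{\Delta/e})$.

\subsection{The full ball and consistent model chasing}

For $n<\infty$, Theorem~\ref{thm:main} gives the ball $\{\norm A\le\Delta\}$ the value
\[
\gamma^\star_\eta\ \asymp\ 1+\Delta+\dots+\Delta^n+\eta\,\Delta^{n+1}.
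\]
Sensor noise of fixed size thus adds one spike.

\citet{ho2026} conjectures the order $\Delta^n$ for entrywise bounds, and also that centering each coordinate of $Ax_t$ over the consistent rows attains it. Call a law \emph{consistent} if $u_t=-\Theta_tx_t$, where $\Theta_t$ lies in the prior set and explains all past transitions with admissible disturbances. Coordinatewise centering is consistent, because the row sets are convex and are constrained independently.

\begin{corollary}[The conjectured growth law]\label{cor:conj}
Let $n<\infty$, $\eta=0$ and $\Delta\ge1$. Suppose $\abs{A_{ij}}\le\Delta$, and measure states and disturbances in the maximum norm. Then the value is $\Theta_n(\Delta^n)$, and every consistent law attains this order.
\end{corollary}

\begin{proof}
The entrywise class lies between the operator-norm balls of radii $\Delta$ and $n\Delta$, and the two vector norms differ by a factor at most $\sqrt n$. So the lower bound follows from Theorem~\ref{thm:main}. For the upper bound it suffices to treat consistent laws in the Euclidean game on $\{\norm A\le\Delta\}$.

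Apply the record rule, for the analysis only, to $y_t=\Delta x_t$. We have $\norm{A-\Theta_t}\le2\Delta$, and consistency gives $\abs{(A-\Theta_t)p_i}\le2\Delta$ for every earlier record. By \eqref{eq:decomp} and \eqref{eq:tau},
\[
\abs{y_{t+1}}\le2\Delta\Big(\abs z+\sum_i\abs{c_i}\Big)+\Delta\le2\Delta\sqrt{1.26}\,r+\Delta\le3\Delta(r+1).
\]
Thus $\abs{p_j}\le3\Delta\ell_{j-1}$, and \eqref{eq:hyp} holds with $g=(3\Delta,\dots,3\Delta)$. Lemma~\ref{lem:record} gives $\abs{x_t}\le3\sup_j\ell_j\le768\sum_{k\le n}(3\Delta)^k$.
\end{proof}

\begin{remark}[Consistency alone does not give Theorem~\ref{thm:main}]
Let $n=\infty$, let the prior be the class of rank at most one and norm at most $\Delta>1$, and let the true plant be $A=0$. For an orthonormal sequence $(f_t)$, take $w_0=f_1$ and no further noise. The models $\Theta_t=-\Delta f_{t+1}f_t^*$ explain all past data, yet they produce $x_t=\Delta^{t-1}f_t$.
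\end{remark}

\section{An exact value in infinite dimension}\label{sec:hs}

For $p=2$ and exact measurements, the constants in Corollary~\ref{cor:examples}(iv) can be removed. The optimal law is the classical projection algorithm with a dead zone, whose energy inequality is standard \citep{goodwin1984}. What we add is that the chain of Section~\ref{sec:lb} matches this inequality against every controller. \citet{hassibi1996} proved an analogous optimality statement for open-loop filtering.

\begin{theorem}[The Hilbert--Schmidt ball]\label{thm:hs}
For $n=\infty$, $\eta=0$ and every $R\ge0$,
\[
\gamma_0^\star\big(\{\norm A_{\mathrm{HS}}\le R\}\big)=\sup\Big\{1+b_1+b_1b_2+\dots+b_1\cdots b_m:\ m\ge1,\ b_i\ge0,\ \sum_ib_i^2\le R^2\Big\}.
\]
The value is attained by a controller that does not depend on $R$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Step 1 of Proposition~\ref{prop:lb} works for arbitrary nonnegative gains. Use $a_t=b_{m+1-t}$. Let $Af_t=a_tf_{t+1}$ for $t\le m$, and let $A$ vanish on the orthogonal complement of $f_1,\dots,f_m$. Then $\norm A_{\mathrm{HS}}\le R$, and \eqref{eq:heights} gives $\abs{x_{m+1}}\ge1+b_1+\dots+b_1\cdots b_m$.

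\emph{Upper bound.} Play $u_t=-\hat A_tx_t$ with $\hat A_0=0$. If $\abs{x_{t+1}}\le1$, put $\beta_t=0$ and keep the estimate. Otherwise $x_t\ne0$, and we put
\[
\beta_t=\frac{\abs{x_{t+1}}-1}{\abs{x_t}},\qquad f=\frac{x_t}{\abs{x_t}},\qquad f'=\frac{x_{t+1}}{\abs{x_{t+1}}},\qquad \hat A_{t+1}=\hat A_t+\beta_tf'f^*.
\]
Since $\abs{w_t}\le1$, we have $\ip{(A-\hat A_t)f}{f'}\ge\beta_t$. Hence
\[
\norm{A-\hat A_{t+1}}_{\mathrm{HS}}^2\le\norm{A-\hat A_t}_{\mathrm{HS}}^2-\beta_t^2,
\]
and so $\sum_t\beta_t^2\le R^2$. Iterating $\abs{x_{t+1}}\le1+\beta_t\abs{x_t}$ from $x_0=0$ completes the proof.
\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

\paragraph{What the formula says.} The number of unknown parameters does not determine the transient. A plant with infinitely many of them can be regulated at finite cost, and the controller then changes its gain only finitely often, since each record raises a bounded level by at least one. The largest term of the sum $S$ is $\prod_k\max\{1,\sigma_k\}$. For a normal matrix this is the product of the moduli of the unstable eigenvalues, whose logarithm is the data rate needed to stabilize the known plant \citep{tatikonda2004}.

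\paragraph{What remains open.} We do not know the exact value for a general profile. When $n<\infty$, $s_n>1$ and $\eta$ is small, the controller of Theorem~\ref{thm:main} uses $s_n$, and the prior-free bound can be larger by a factor of order $s_n$. We do not know whether a single law removes this factor. Our bounds concern only the peak, and they do not assert that the state later returns to the noise level. Finally, exact cancellation relies on full actuation, and the corresponding law for underactuated plants has yet to be found.

\end{document}
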